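\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cS}{\mathcal{S}}
\numberwithin{equation}{section}

\begin{document}
\title{Estimating the Null when Non-null Effects May Have Smaller Variances: Four Minimax Exponents and a Critical Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin and Cai \cite{JC} showed how to estimate an unknown normal null when no non-null effect has a smaller variance than the null. Jin, Peng and Wang \cite{JPW} treated the case where every non-null effect has a larger mean. We determine what can be done beyond these two models. Let $I$, a finite union of closed intervals, be the set of standardized means at which a smaller variance is permitted. For a fixed proportion of non-null effects up to $1/3$, the minimax errors for the null mean and variance are of order $(\log n)^{-\gamma}$ and $(\log n)^{-2\gamma}$. It is known that $\gamma=1/2$ when $I$ is empty. We prove that $\gamma=1/3$ when $I$ lies strictly on one side of the null, that $\gamma=1/4$ when it lies on one side and touches the null, and that $\gamma=0$ when it meets both sides. In particular, the null can be estimated consistently if each non-null effect has \emph{either} a larger mean \emph{or} a larger variance, with no separation, smoothness or boundedness condition. This model is identifiable up to a critical proportion, which we characterize and which lies strictly between $1/3$ and $2/5$. We also find the exact order of the separation needed to estimate the proportion in it.
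\end{abstract}

\begin{quote}\small
{\bf Keywords}: empirical null, generalized Fourier transformation, heat equation, identifiability, minimax rate, proportion of non-null effects.

{\bf AMS subject classifications}: Primary 62G05, 62C20; secondary 62J15, 35K05.
\end{quote}

\section{Introduction}
In large-scale multiple testing one observes statistics $X_1,\dots,X_n$, one for each hypothesis, and must decide which of them carry non-null effects. Every such decision is calibrated against the null distribution. Efron \cite{Efron} found that in practice this distribution is often normal but not standard normal, and he proposed to estimate it from the statistics themselves.

We work in the Gaussian mixture model of \cite{JC,JPW}. For $p=(u,v)$ with $v=\sigma^2>0$, let $\phi_p=\phi_{u,v}$ be the density of $N(u,v)$. For a finite measure $\mu$, let $f_\mu=\int\phi_p\,d\mu(p)$. The $X_j$ are independent with density
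\begin{equation}\label{model}
f_\theta=(1-\eps)\phi_{u_0,\sigma_0^2}+\eps f_H,\qquad \theta=(u_0,\sigma_0^2,\eps,H).
\end{equation}
Here $\eps$ is the proportion of non-null effects, and $H$ is a probability distribution with no atom at $(u_0,\sigma_0^2)$. All four components of $\theta$ are unknown.

\subsection{Identifiability and constraints on narrow effects}
Call a non-null effect \emph{narrow} if $\sigma<\sigma_0$. The null density is itself a mixture of narrow effects, so these have to be constrained. Two constraints are considered in \cite{JPW}:
\[
\text{GEV (elevated variances): } P_H(\sigma\ge\sigma_0)=1,
\]
\[
\text{GEM (elevated means): } P_H(u>u_0)=1 .
\]
Each makes the null identifiable when $\eps<1/2$, and each has its own estimator. This raises several questions. Must one know which constraint holds? Must the same one hold for all effects? How much further can they be weakened? The following family of models lets us answer all three.

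\begin{definition}
Let $I\subset\R$ be a finite union of closed intervals of positive, possibly infinite, length. Let $\Lambda(I,\eps)$ be the set of all $\theta$ whose proportion lies in $[0,\eps]$ and which satisfy
\[
P_H\bigl(\sigma\ge\sigma_0\ \text{ or }\ (u-u_0)/\sigma_0\in I\bigr)=1 .
\]
\end{definition}

The choice $I=\emptyset$ gives GEV. The choice $I=\R_+=[0,\infty)$ asks that each effect have $u\ge u_0$ or $\sigma\ge\sigma_0$. We call this model GEMV. It contains GEV and GEM. It also covers effects of both signs whose variance is an unknown decreasing function of the mean, and its mirror image covers increasing functions.

Put $\ell=\log(e+n\eps^2)$. Our main result is that the minimax errors for $u_0$ and $\sigma_0^2$ over $\Lambda(I,\eps)$ are of order
\[
\sigma_0(\eps+n^{-1/2})\,\ell^{-\gamma}\qquad\text{and}\qquad \sigma_0^2(\eps+n^{-1/2})\,\ell^{-2\gamma},
\]
where
\begin{equation}\label{gamma}
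\gamma=\gamma(I)=\begin{cases}
1/2 & \text{if } I=\emptyset \text{ (known, see \cite{KG})},\\
1/3 & \text{if } I\ne\emptyset \text{ lies on one side of $0$ and } 0\notin I,\\
1/4 & \text{if $I$ lies on one side of $0$ and } 0\in I,\\
0 & \text{if $I$ has both positive and negative points.}
\end{cases}
\end{equation}
This holds for $\eps$ bounded away from a constant $\eps^*\in(1/3,2/5)$ from below. Above $\eps^*$, GEMV is not identifiable. So GEMV and its mirror image are the largest models of the family in which the null can be estimated consistently at a fixed proportion.

\subsection{The Fourier approaches in GEV and GEM}
Take the null to be $N(0,1)$. If $X\sim N(u,v)$, then
\begin{equation}\label{wave}
E\,e^{itX+t^2/2}=e^{itu-(v-1)t^2/2}.
\end{equation}
For real $t$, this has modulus at most one when $v\ge1$. That fact underlies the estimators of Jin and Cai \cite{JC}, whose optimality over smooth alternatives was studied in \cite{CJ}. The densities in GEV are location mixtures with variance $\sigma_0^2$. For such mixtures, Kotekal and Gao \cite{KG} found the minimax rates without smoothness conditions; see also \cite{CCNT} for the variance and \cite{WCG} for confidence intervals. Carpentier et al.\ \cite{CDRV} treated one-sided location mixtures, and contamination that is stochastically larger than the null. A narrow normal effect belongs to none of these classes.

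For $t$ on the diagonal $e^{i\pi/4}\R_+$, (\ref{wave}) has modulus at most one when $u\ge0$. Up to conjugation, this is the generalized Fourier transform of Jin, Peng and Wang \cite{JPW}. They proved consistency in GEM for bounded variances, under an additional condition of sparsity, separation or smoothness.

Recently, Nguyen and Nguyen \cite{NN} used the heat equation and Brownian exit laws to characterize the compact sets of pairs $(u,v)$ on which a whole mixing measure is identifiable. In our models the mixing measure is not identifiable, its support is unbounded, and the constraint moves with the unknown null. We use the same device of replacing a Gaussian by its exit law.

\subsection{A statistic that serves both constraints}
In GEMV no single frequency works. On the real axis the narrow effects dominate (\ref{wave}), and on the diagonal the negative effects do. The remedy is to average over frequencies with an analytic weight. By Cauchy's theorem the expectation can then be computed along either ray, and the ray can be chosen \emph{separately for each effect}.

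Let $\Sigma=\{t\in\mathbb C:0\le\arg t\le\pi/4\}$. For $T\ge1$, define, with the principal square root,
\begin{equation}\label{defq}
q(t)=e^{1+iT-w(t)},\qquad w(t)=\sqrt{t^4+(1+iT)^2}.
\end{equation}
This is a damping factor of the kind introduced by Carleman \cite{Carleman} for analytic continuation.

\begin{lemma}\label{lem:rays}
For $t\in\Sigma$,
\begin{equation}\label{qbounds}
|q(t)|\le e,\qquad |q(t)-1|\le e|t|^4/T,\qquad |q(t)|\le e^{T+2-\re t^2}.
\end{equation}
Let $a\ge0$, let $\psi$ be entire and $O((1+|t|)^{-2}e^{a\im t})$ on $\Sigma$, and put
\[
g(y)=\int_0^\infty e^{ity+t^2/2}q(t)\psi(t)\,dt .
\]
Then for every $v>0$,
\begin{equation}\label{tworays}
\int g\,\phi_{u,v}=\int_\Gamma e^{itu-(v-1)t^2/2}q(t)\psi(t)\,dt,
\end{equation}
where one may always take $\Gamma=\R_+$, and one may take $\Gamma=e^{i\pi/4}\R_+$ if $u\ge a$. With an absolute constant $C$, we have $\|g'\|_1\le Ce^T\sup_{t\ge0}(|\psi|+|\psi'|)$. If $\psi(t)=\rho^{-1}e^{-t/\rho}$, then $\|g'\|_1\le Ce^T$ for all $\rho>0$.
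\end{lemma}

The sampling error of $n^{-1}\sum_j g(X_j)$ is $O(e^T/\sqrt n)$, so $T$ can be of order $\log n$. By (\ref{qbounds}), the damping is harmless for frequencies up to order $T^{1/4}$. This is the source of the exponent $1/4$.

\subsection{The proportion of non-null effects}
The proportion can be estimated uniformly only if the non-null effects keep some distance from the null. We show that in GEMV the critical distance is of order $\ell^{-1/4}$, whether or not the null parameters are known.

Section \ref{sec:main} states the results on the null parameters, and Section \ref{sec:prop} those on the proportion. All proofs are in Section \ref{sec:proofs}. Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$, and $|\mu|$ is the total variation norm of a measure. Positive constants $c,C$ may change from line to line. They depend only on quantities declared fixed.

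\section{Main results}\label{sec:main}

\subsection{The critical proportion}
For $x>0$, let $b_x$ be the density of the time at which Brownian motion started at $x$ first hits $0$, and let $\bar b$ be its average against $\phi$:
\[
b_x(r)=\frac{x\,e^{-x^2/(2r)}}{\sqrt{2\pi r^3}},\qquad
\bar b(r)=\int_0^\infty b_x(r)\phi(x)\,dx=\frac1{2\pi\sqrt r\,(1+r)},\qquad r>0.
\]
Set $b_x(r)=0$ for $r\le0$. Call $(\Delta,Q)$ \emph{feasible} if $\Delta>0$, $Q$ is a nonnegative measure on $\{x>0,\,s=0\}\cup\{x\ge\Delta,\,s\ge0\}$, and
\begin{equation}\label{LP}
b_\Delta(r)+\int b_x(r-s)\,dQ(x,s)\ \ge\ \bar b(r)\qquad\text{for almost every } r>0 .
\end{equation}
Define
\[
m^*=\tfrac12+\inf\{|Q|:(\Delta,Q)\text{ is feasible}\},\qquad \eps^*=\frac{m^*}{1+m^*}.
\]

\begin{thm}\label{thm:critical}
We have $1/3<\eps^*<2/5$. On $\Lambda(\R_+,\eps)$, the density $f_\theta$ determines $(u_0,\sigma_0^2)$ if $\eps<\eps^*$, and it does not if $\eps>\eps^*$. Moreover, some density has both a GEV and a GEM representation, with different nulls and with proportions below $2/5$.
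\end{thm}

\subsection{The upper bound}
The upper bound comes from a deterministic stability estimate.

\begin{lemma}\label{lem:upper}
Fix $I\ne\emptyset$ and $\eps_0<\eps^*$. There are $C,d_0>0$ with the following property. Let $\eps\le\eps_0$ and $0<d\le d_0$. Let $\theta_0,\theta_1\in\Lambda(I,\eps)$ have nulls $(u_0,v_0)$ and $(u_1,v_1)$, and suppose that their distribution functions differ everywhere by at most $d$. Put
\[
\Delta=\frac{|u_0-u_1|}{\sqrt{\min(v_0,v_1)}},\qquad \eta=\frac{|v_0-v_1|}{\min(v_0,v_1)},\qquad L=\log(e+\eps/d).
\]
Then $L^{\gamma}\Delta+L^{2\gamma}\eta\le C(\eps+d)$.
\end{lemma}

We turn this into an estimator by Donoho's neighborhood method \cite{Donoho}. Fix $\alpha\in(0,1)$ and let $d_n=\sqrt{\log(2/\alpha)/(2n)}$. Call $\theta\in\Lambda(I,1)$ \emph{compatible} if its distribution function is at uniform distance less than $d_n$ from the empirical one. Let $\hat\eps$ be the infimum of the proportions of compatible parameters. Choose a compatible parameter with proportion at most $\hat\eps+1/n$, and let $(\hat u_0,\hat\sigma_0^2)$ be its null. If no parameter is compatible, return any fixed values.

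The estimator needs no bound on $\eps$, $u_0$ or $\sigma_0$. It can be made measurable by searching a countable set that is dense for $|\eps-\eps'|+\|f_\theta-f_{\theta'}\|_1$.

\subsection{The lower bound}
\begin{lemma}\label{lem:lower}
Fix $I\ne\emptyset$ and $\tau\in(0,1/8]$. For all $L\ge1$ and $\eps\in(0,1/2]$, there are $\theta_0,\theta_1\in\Lambda(I,\eps)$ with nulls $(0,1)$ and $(\pm c\eps L^{-\gamma},\,1-c\eps L^{-2\gamma})$, for one choice of sign, such that
\[
\int\frac{(f_{\theta_1}-f_{\theta_0})^2}{f_{\theta_0}}\le C\eps^2e^{-2L}.
\]
All their variances lie in $[1-\tau,1+\tau]$. If $\gamma=0$, one can have $f_{\theta_0}=f_{\theta_1}$. If $I=\R_+$, one can take $\theta_0$ in GEV and $\theta_1$ in GEM.
\end{lemma}

The two lemmas together give the main theorem.

\begin{thm}\label{thm:main}
Fix $I\ne\emptyset$, $\eps_0<\eps^*$ and $\alpha\in(0,1)$, and let $\gamma$ be as in (\ref{gamma}). There are $c,C,n_0$ such that the following holds for all $n\ge n_0$ and $\eps\in[0,\eps_0]$. Write $r=\eps+n^{-1/2}$ and $\ell=\log(e+n\eps^2)$.
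\begin{description}
\item[a.] For every $\theta\in\Lambda(I,\eps)$, with probability at least $1-\alpha$,
\[
|\hat u_0-u_0|\le C\sigma_0\,r\ell^{-\gamma}\qquad\text{and}\qquad|\hat\sigma_0^2-\sigma_0^2|\le C\sigma_0^2\,r\ell^{-2\gamma}.
\]
\item[b.] For all estimators $\tilde u$ and $\tilde\sigma^2$,
\[
\sup_{\theta\in\Lambda(I,\eps)}P_\theta\bigl(|\tilde u-u_0|\ge c\,\sigma_0\,r\ell^{-\gamma}\bigr)\ge\tfrac13,
\]
\[
\sup_{\theta\in\Lambda(I,\eps)}P_\theta\bigl(|\tilde\sigma^2-\sigma_0^2|\ge c\,\sigma_0^2\,r\ell^{-2\gamma}\bigr)\ge\tfrac13 .
\]
\item[c.] For $I=\R_+$, part (b) remains true when $\theta$ is restricted to lie in GEV or in GEM.
\end{description}
\end{thm}

We add three remarks. First, GEM is contained in GEMV. So for proportions below $\eps^*$, uniform consistency in GEM needs neither the side conditions of \cite{JPW} nor the variance bound, whose relaxation was left open there.

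Second, by (c), knowing that GEV or GEM holds, but not which, is already as hard as letting the constraint vary from one effect to the next.

Third, the known rate is fragile. By Lemma \ref{lem:lower}, allowing slightly smaller variances on one short interval of means, however distant, lowers the exponent from $1/2$ to $1/3$. A second such interval on the other side leaves an error of order $\eps$, as under arbitrary contamination.

We do not have a closed form for $\eps^*$, and we make no claim at $\eps=\eps^*$. Its sharpness is asserted only for GEMV and its mirror image.

\section{Estimating the proportion in GEMV}\label{sec:prop}
Call $\theta$ \emph{$\delta$-separated} if
\[
P_H\bigl(|u-u_0|+|\sigma^2-\sigma_0^2|^{1/2}\ge\delta\sigma_0\bigr)=1 .
\]
Let $\hat\eps$ be the estimator of Section \ref{sec:main} with $I=\R_+$. It does not use $\delta$.

\begin{thm}\label{thm:prop}
Fix $\eps_0<\eps^*$ and $\alpha\in(0,1)$.
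\begin{description}
\item[a.] Let $n\ge n_0$ and $\delta\in(0,1]$. If $\theta\in\Lambda(\R_+,\eps_0)$ is $\delta$-separated with proportion $\eps>0$, then with probability at least $1-\alpha$,
\[
0\le1-\hat\eps/\eps\le C(\delta\ell^{1/4})^{-1/2}.
\]
\item[b.] Suppose that $\eps_n\le\eps_0$, that $n\eps_n^2\to\infty$, and that $\delta_n\log^{1/4}(e+n\eps_n^2)$ is bounded. Then there is $c>0$ such that, for large $n$, some $\delta_n$-separated parameters $\theta_0$ in GEV and $\theta_1$ in GEM have the same null, have proportions $\eps_n$ and $(1-c)\eps_n$, and give laws of the sample whose total variation distance tends to $0$.
\end{description}
\end{thm}

Hence, when $n\eps_n^2\to\infty$, the proportion can be estimated with uniformly vanishing relative error if and only if $\delta_n\ell^{1/4}\to\infty$. For sufficiency, let $\alpha$ tend to $0$ slowly.

\section{Proofs}\label{sec:proofs}

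\subsection{Proof of Lemma \ref{lem:rays}}
Write $A=1+iT$. On $\Sigma$ we have $\im(t^4+A^2)\ge2T$. So $w$ is analytic near $\Sigma$, takes values in the open first quadrant, and satisfies $|w|\ge1$. This gives $|q|\le e$.

Two numbers $z,z'$ in the closed first quadrant satisfy $|z+z'|\ge\max(|z|,|z'|,|z-z'|)$. Therefore
\begin{equation}\label{wA}
|w-A|=\frac{|t|^4}{|w+A|}\le\frac{|t|^4}{T},\qquad |w-t^2|^2\le|w^2-t^4|=|A|^2\le(T+1)^2 .
\end{equation}
These give the other two bounds in (\ref{qbounds}).

Fubini's theorem gives (\ref{tworays}) with $\Gamma=\R_+$. If $u\ge a$, the third bound in (\ref{qbounds}) shows that the integrand is $O(|t|^{-2})$ on $\Sigma$, so the ray can be rotated.

Finally, $g'$ is a multiple of the Fourier transform of $h(t)=e^{t^2/2}q(t)\,t\psi(t)1_{\{t>0\}}$. The Carlson--Beurling inequality gives $\|g'\|_1\le C\|h\|_2^{1/2}\|h'\|_2^{1/2}$. On $\R_+$ we have $|q'|\le2t^3|q|$, so $e^{t^2/2}q(t)$ and its derivative are bounded by $Ce^{T-t^2/4}$. This proves the general bound, which covers $\psi=\rho^{-1}e^{-t/\rho}$ for $\rho\ge1$. For $\rho<1$, use $\|h\|_2\le Ce^T\rho^{1/2}$ and $\|h'\|_2\le Ce^T\rho^{-1/2}$. \qed

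\subsection{Proof of Theorem \ref{thm:critical}}
\emph{Bounds on $\eps^*$.} A feasible pair satisfies $|Q|\ge\int_B(\bar b-b_\Delta)$ for every interval $B\subset(0,\infty)$. If $\Delta\le1/5$, the choice $B=(1,\infty)$ gives
\[
|Q|\ge\tfrac14-(2\Phi(\tfrac15)-1)>0.09 .
\]
If $\Delta\ge1/5$, the choice $B=(0,1/225)$ gives
\[
|Q|\ge\pi^{-1}\arctan(\tfrac1{15})-2\Phi(-3)>0.018 .
\]
So $m^*>1/2$.

Next take $\Delta=2/5$, and let $Q$ have density $\phi(x)$ on $\{0<x<\Delta,\,s=0\}$. For $x\ge\Delta$ we have $b_x\le(x/\Delta)b_\Delta$. Since $\phi(0)<2/5$,
\[
\int_\Delta^\infty b_x\,\phi(x)\,dx\le\frac{\phi(\Delta)}{\Delta}\,b_\Delta\le b_\Delta .
\]
So this pair is feasible, and $m^*\le\frac12+\frac4{25}<\frac23$. Thus $1/3<\eps^*<2/5$.

\emph{Below $\eps^*$.} Let $d\to0$ in Lemma \ref{lem:upper}. The proof of that lemma uses only the bound $m^*<2/3$ from this subsection.

\emph{Above $\eps^*$.} By the reflection principle, for $x,v>0$,
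\begin{equation}\label{reflect}
\phi_{x,v}=\int_0^vb_x(r)\phi_{0,v-r}\,dr+\phi^\dagger_{x,v},\qquad
\phi^\dagger_{x,v}=(\phi_{x,v}-\phi_{-x,v})1_{(0,\infty)}\ge0 .
\end{equation}
For $y,\beta,S>0$, Gaussian conditioning gives
\[
\int_0^\infty\phi_{0,\beta}(x)\phi^\dagger_{x,S}(y)\,dx=\phi_{0,S+\beta}(y)\Bigl[2\Phi\Bigl(y\sqrt{\tfrac{\beta}{S(S+\beta)}}\Bigr)-1\Bigr].
\]
Let $S\ge2$ and $y=z\sqrt S$. The ratio of this expression at $\beta=1$ to its value at $\beta=S$ is at most
\begin{equation}\label{killed}
\sqrt2\,e^{-z^2/12}\,\frac{z/\sqrt S}{2\Phi(z/\sqrt2)-1}\le\frac{C_0}{\sqrt S}.
\end{equation}

Take a feasible $(\Delta,Q)$ and $h>0$. Put $p_0=(-h,S+1)$ and $p_1=(\Delta,S)$. Let $\nu_\pm$ be the restrictions of $N(-h,1)$ to $\pm x>0$, and let $\nu$ be the restriction of $N(0,S)$ to $x>0$. Place all three on the line $v=S$, so that $\phi_{p_0}=f_{\nu_-}+f_{\nu_+}$. Let $Q^S$ be the image of $Q|_{\{s<S\}}$ under $(x,s)\mapsto(x,S-s)$, and set
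\[
Q_1=\nu_-+Q^S+C_0S^{-1/2}\nu .
\]
This measure obeys the GEMV constraint relative to $p_1$, and
\[
\phi_{p_1}+f_{Q_1}-\phi_{p_0}=\phi_{p_1}+f_{Q^S}+C_0S^{-1/2}f_\nu-f_{\nu_+}.
\]
Apply (\ref{reflect}) to each term on the right, noting that $\nu_+$ has density at most $\phi$. The total coefficient of $\phi_{0,S-r}$ is nonnegative by (\ref{LP}). The sum of the $\phi^\dagger$ terms is nonnegative by (\ref{killed}), and it vanishes for $y\le0$.

Now convolve with $\phi$, which raises every variance by one. The right side becomes $f_{Q_0}$ for a nonnegative measure $Q_0$ on $\{u\ge0\}$, which obeys the GEM constraint relative to the mean $-h$. Integrating,
\[
|Q_0|=|Q_1|\le\Phi(h)+|Q|+C_0S^{-1/2}.
\]
Dividing by $1+|Q_1|$ gives one density with two different nulls and proportions at most $|Q_1|/(1+|Q_1|)$. The bound on $|Q_1|$ can be made arbitrarily close to $m^*$. For the explicit pair with $\Delta=2/5$, the measure $Q_1$ lies on the line through $p_1$ of constant variance. It therefore obeys GEV, which proves the last assertion. \qed

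\subsection{Proof of Lemma \ref{lem:upper}}
For $k=(x,\kappa)\in\R^2$, write $\rho\circ k=(\rho x,\rho^2\kappa)$ and $\|k\|=|x|+|\kappa|^{1/2}$. On $K=\{x\ge0\text{ or }\kappa\ge0\}$, define
\[
G(k)=\int_\Gamma e^{itx-\kappa t^2/2-t}\,dt,\qquad G_{\rho,T}(k)=\int_\Gamma e^{itx-\kappa t^2/2-t}q(\rho t)\,dt .
\]
Here $\Gamma=\R_+$ if $\kappa\ge0$, and $\Gamma=e^{i\pi/4}\R_+$ if $x\ge0$. The two choices agree on the overlap, and $|e^{itx-\kappa t^2/2}|\le1$ on the chosen ray. By (\ref{qbounds}),
\begin{equation}\label{Gapprox}
|G_{\rho,T}|\le C,\qquad|G_{\rho,T}-G|\le C\rho^4/T\qquad\text{on }K .
\end{equation}
Since $|e^z-1-z|\le|z|^2/2$ for $\re z\le0$, we also have, for $x,\kappa\ge0$,
\begin{equation}\label{Taylor}
|G_{\rho,T}(k)-G_{\rho,T}(0)-(ix-\kappa)|\le C(x+\kappa)(x+\kappa+\rho^4/T).
\end{equation}

Define two operations on measures on $K$. The first, $\cS_1$, moves each point with $\kappa>0$ to the random point $(x+\sqrt\kappa Z,0)$. The second, $\cS_2$, moves each point with $x>0$ and $\kappa\le0$ to $(0,\kappa-r)$, where $r$ has density $b_x$. Other points are left in place. Let $\cS=\cS_2\cS_1$.

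\begin{lemma}\label{lem:G}
The function $G$ is continuous, $G(0)=1$, $|G(k)|\le C/(1+\|k\|)$, and $\re G\ge0$. If a finite signed measure $\mu$ on $K$ satisfies $\int G(\lambda\circ k)\,d\mu(k)=0$ for all $\lambda>0$, then $\cS\mu=0$.
\end{lemma}

\noindent\emph{Proof.} Continuity follows from dominated convergence. For $\kappa\ge0$, we have $|G|\le\min(1,C\kappa^{-1/2},2/|x|)$, the last bound by integration by parts. For $x\ge0$ and $\kappa\le0$, rotate the ray to $\arg t=3\pi/8$. There the integrand is bounded by $\exp\{-c(|t|+x|t|+|\kappa||t|^2)\}$. This proves the decay.

The formula $\int e^{-\zeta r}b_x(r)\,dr=e^{-x\sqrt{2\zeta}}$, valid for $\re\zeta\ge0$, gives $\int e^{rt^2/2}b_x(r)\,dr=e^{itx}$ on the diagonal. Hence $\cS_2$ preserves the integral of $G(\lambda\circ\cdot)$. So does $\cS_1$, by the formula for the normal characteristic function. It thus suffices to check $\re G\ge0$ on the boundary of $K$. There $\re G(x,0)=1/(1+x^2)$, and rotating to the imaginary axis gives
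\[
\re G(0,\kappa)=\int_0^\infty e^{\kappa r^2/2}\sin r\,dr>0\qquad(\kappa<0).
\]

Write $\cS\mu=\nu_1+\nu_2$, with $\nu_1$ on $\{x<0,\kappa=0\}$ and $\nu_2$ on $\{x=0,\kappa\le0\}$. The function $B(t)=\int e^{-\kappa t^2/2}d\nu_2$ is bounded and continuous for $\pi/4\le\arg t\le3\pi/4$, and analytic inside. With $\zeta=1/\lambda$, the hypothesis reads
\[
\int\frac{d\nu_1(x)}{\zeta-ix}+\int_{e^{i\pi/4}\R_+}B(t)e^{-\zeta t}\,dt=0 .
\]
This extends analytically to $-\pi/2<\arg\zeta<\pi/4$. Put $\zeta=-i\xi$ with $0<\arg\xi<\pi/2$, and rotate the ray to the imaginary axis:
\[
\int\frac{d\nu_1(x)}{\xi+x}=-\int_0^\infty B(ir)e^{-\xi r}\,dr .
\]
The right side is analytic for $\re\xi>0$ and real for $\xi>0$. Stieltjes inversion gives $\nu_1=0$. Uniqueness of the Laplace transform then gives $B(ir)=0$ for all $r>0$, and hence $\nu_2=0$. \qed

We turn to Lemma \ref{lem:upper}. After an affine change of the data, $\min(u_0,u_1)=0$ and $\min(v_0,v_1)=1$. Use the coordinates $k=(u,v-1)$. The nulls $k_j=(x_j,\kappa_j)$ then satisfy $\{x_0,x_1\}=\{0,\Delta\}$ and $\{\kappa_0,\kappa_1\}=\{0,\eta\}$. Moving any surplus null mass into $Q_j$, write the two mixing measures as
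\[
(1-\eps)(\delta_{k_j}+Q_j),\qquad |Q_j|=m:=\frac{\eps}{1-\eps}\le m_0:=\frac{\eps_0}{1-\eps_0}<m^*<\frac23 .
\]
Let $D(\rho)=\rho\Delta+\rho^2\eta$.

In Steps 1--3 we have $\gamma>0$, and by reflection we may assume from the outset that $I\subset\R_+$. Then $Q_j$ is carried by $k_j+K\subset K$. Integration by parts gives $|\int g\,(f_{\theta_0}-f_{\theta_1})|\le d\|g'\|_1$. So Lemma \ref{lem:rays} yields, for all $\rho>0$ and $T\ge1$,
\begin{equation}\label{basic}
\Bigl|\int G_{\rho,T}(\rho\circ k)\,d(\delta_{k_0}+Q_0-\delta_{k_1}-Q_1)\Bigr|\le Ce^Td .
\end{equation}

\medskip\noindent\emph{Step 1: exponent $1/4$, small proportions.} Take $T=L$, so that $e^Td=ed+\eps$. The values of $ix-\kappa$ at $\rho\circ k_0$ and $\rho\circ k_1$ differ by at least $D(\rho)/\sqrt2$. By (\ref{Gapprox})--(\ref{basic}), there are absolute constants $c_1,C_1$ such that
\[
\rho^4\le c_1L\ \text{ and }\ D(\rho)\le c_1\quad\Longrightarrow\quad D(\rho)\le C_1(\eps+d).
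\]
Suppose $C_1(\eps+d)<c_1$. Then the continuous function $D$, which starts at $0$, cannot reach $c_1$ for $\rho\le(c_1L)^{1/4}$. The endpoint gives
\begin{equation}\label{quarter}
L^{1/4}\Delta+L^{1/2}\eta\le C(\eps+d).
\end{equation}

\medskip\noindent\emph{Step 2: exponent $1/4$, all proportions up to $\eps_0$.} Now let $\eps+d\ge c_1/C_1$. To prove (\ref{quarter}), it suffices to bound $L^{1/4}(\Delta+\sqrt\eta)$ for small $d$. Suppose that this quantity tends to infinity along a sequence of pairs with $d\to0$. Put $T=L/2$ and $\rho=1/(\Delta+\sqrt\eta)$. Then $T\to\infty$, $e^Td\to0$ and $\rho^4/T\to0$.

Map the $k_j$ and $Q_j$ by $k\mapsto\rho\circ k$. Pass to a subsequence along which the points converge and the measures converge vaguely, and denote the limits by the same letters. Then $k_0\ne k_1$, $|Q_j|\le m_0$, and $Q_j$ is carried by $k_j+K$. Apply (\ref{basic}) with $\lambda\rho$ in place of $\rho$. By (\ref{Gapprox}), and because $G$ vanishes at infinity, the limit $\delta_{k_0}+Q_0-\delta_{k_1}-Q_1$ annihilates every $G(\lambda\circ\cdot)$. Lemma \ref{lem:G} gives
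\begin{equation}\label{dominate}
\cS(\delta_{k_0}+Q_0)=\cS(\delta_{k_1}+Q_1).
\end{equation}

If $k_0=0$, then $\cS\delta_{k_0}=\delta_0$, while $\cS\delta_{k_1}$ has no atom. So $|Q_1|\ge1$, which is impossible. The case $k_1=0$ is the same. Otherwise, after relabeling and a further dilation, $k_0=(0,1)$ and $k_1=(\Delta,0)$ with $\Delta>0$.

The measure $\cS\delta_{k_0}$ has mass $1/2$ on $\{x<0\}$. By (\ref{dominate}), $\cS_1Q_1$ has mass at least $1/2$ there. On the vertical half-line, $\cS\delta_{k_0}$ has density $\bar b(r)$ at $(0,-r)$. By (\ref{dominate}) again, the restriction of $\cS_1Q_1$ to $\{x>0\}$, with $s=-\kappa$, is feasible. Hence $|Q_1|\ge m^*>m_0$, a contradiction. This proves (\ref{quarter}) in all cases.

\medskip\noindent\emph{Step 3: exponent $1/3$.} Let $I\subset[a,\infty)$ with $a>0$. Then $Q_j$ is carried by $\{\kappa\ge\kappa_j\}\cup\{x\ge a\}$. By (\ref{quarter}), we have $\Delta+\sqrt\eta\le CL^{-1/4}$, and we may assume that $L$ exceeds a large constant $L_0$.

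Fix a smooth $\chi$ supported in $[-a,a]$, with $0\le\chi\le1=\chi(0)$. Its transform $\hat\chi(s)=(2\pi)^{-1}\int\chi(x)e^{-isx}dx$ is entire, and $|\hat\chi(s)|\le C(1+|s|)^{-6}e^{a|\im s|}$. Let
\[
T=L/2,\qquad 1\le\rho\le(T/2)^{1/3},\qquad\beta=\rho^3/T+1/\rho .
\]
By (\ref{wA}), $\im w(\rho)\ge T/2$. Since $\re w(\rho)\im w(\rho)=T$, we get $|q(\rho)|\ge1/e$. Also $|w(t)-w(\rho)|\le2|t^4-\rho^4|/T$ on $\Sigma$, so
\[
|q(\rho+s)/q(\rho)-1|\le C\beta(1+|s|)^4\qquad(s\ge-\rho).
\]

Apply Lemma \ref{lem:rays} with $\psi(t)=\hat\chi(t-\rho)/q(\rho)$. Then $\|g'\|_1\le Ce^T$. Denote the value of (\ref{tworays}) by $R(k)$, and write $e_t(k)=e^{itx-\kappa t^2/2}$. We claim that
\begin{align}
|R(k)-\chi(x)e_\rho(k)|&\le C\beta&&\text{if }\kappa\ge0,\label{R1}\\
|R(k)|&\le C\beta&&\text{if }x\ge a,\label{R2}\\
|R(k_j)-R(0)e_\rho(k_j)|&\le C\beta D(\rho)&&\text{for }j=0,1.\label{R3}
\end{align}
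For (\ref{R1}), use the real ray with $t=\rho+s$, the bound $|e^{-\kappa t^2/2}-e^{-\kappa\rho^2/2}|\le2|s|/\rho$, and Fourier inversion. For (\ref{R2}), use the diagonal ray. There the integrand is at most $C(1+|t-\rho|)^{-6}$, and $|t-\rho|\ge c(|t|+\rho)$. For (\ref{R3}), use the real ray and $|e_{\rho+s}(k_j)-e_\rho(k_j)|\le(1+|s|)^2D(\rho)/\rho$.

Put $z_j=e_\rho(k_j)$, and note that $|z_0|+|z_1|\ge1$. By (\ref{R1}) and (\ref{R2}), $R(0)=1+O(\beta)$ and $|\int R\,dQ_j|\le m(|z_j|+C\beta)$. Also $e^Td\le C\eps e^{-L/2}$. The analogue of (\ref{basic}) for $R$, together with (\ref{R3}), gives
\[
(1-C\beta)\frac{|z_0-z_1|}{|z_0|+|z_1|}\le m(1+C\beta)+C\beta D(\rho)+C\eps e^{-L/2}.
\]
The square of the fraction equals $1-\cos^2(\rho\Delta/2)/\cosh^2(\rho^2\eta/4)$. So the fraction is at least the larger of $|\sin(\rho\Delta/2)|$ and $\tanh(\rho^2\eta/4)$. Let $M(\rho)=\max(\rho\Delta/2,\rho^2\eta/4)$. If $M(\rho)\le1$ and $\beta$ is small, it follows that
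\begin{equation}\label{Mineq}
(\tfrac34-C\beta)M(\rho)\le m(1+C\beta)+C\eps e^{-L/2}.
\end{equation}

Let $\rho$ be the largest number with $\rho\le c_2T^{1/3}$ and $M(\rho)\le1$. Then $\rho\ge\min(c_2T^{1/3},cL^{1/4})$. So $\beta$ is as small as we wish if $c_2$ is chosen small and then $L_0$ large. Since $m<2/3$, (\ref{Mineq}) forces $M(\rho)<1$. Hence $\rho=c_2T^{1/3}$, and (\ref{Mineq}) gives $M(\rho)\le C\eps$. This is the claim.

\medskip\noindent\emph{Step 4: exponent $0$.} The total variation distance between two normal laws is attained on an interval. For the two nulls it is therefore at most $m+4d$, which is at most $3/4$ for small $d$. The pairs $(\Delta,\eta)$ at distance at most $3/4$ form a compact set, on which the distance is at least $c(\Delta+\eta)$. So $\Delta+\eta\le C(\eps+d)$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}
We bound the variation of solutions of the heat equation and then apply duality, as in moment-matching lower bounds \cite{LNS,CDRV}. The holomorphic extension of such solutions, and the use of Phragm\'en--Lindel\"of arguments on a half-line, are familiar in control theory \cite{DE1,DE2}.

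We use the two-constants theorem in the following form. Let $P$ be analytic in the upper unit half-disc and continuous on its closure. If $|P|\le M$ on the diameter and $|P|\le Me^N$ on the arc, with $N\ge0$, then
\begin{equation}\label{twoconst}
|P(\zeta)|\le Me^{2N|\zeta|}.
\end{equation}
Indeed, the harmonic measure of the arc is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le2|\zeta|$.

Let $J=[1-\tau,1+\tau]$ and $V=\R\times\{1\}$. Call a function $F$ on $\R\times J$ a \emph{solution of size $L$} if
\[
F(x,v)=E\,g_0(x+\sqrt{v-1+\tau}\,Z)
\]
for a real continuous $g_0$ with $|g_0(y)|\le e^{L+y^2}$. Then $F_1=F(\cdot,1)$ is entire. Direct integration and Fubini's theorem give
\begin{equation}\label{entire}
|F_1(z)|\le Ce^{L+C|z|^2},\qquad F(x,1-s)=E\,F_1(x+i\sqrt sZ)\quad(0\le s\le c).
\end{equation}

\begin{lemma}\label{lem:growth}
Fix $a\ge0$. Let $F$ be a solution of size $L\ge1$, with $F\le1$ on $V$ and $F\ge-1$ on $[a,\infty)\times J$. Then for all complex $z$,
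\[
|F_1(a+z)|\le C\exp\bigl(C|z|^2+CL^{1/3}|z|^{4/3}\bigr).
\]
\end{lemma}

\noindent\emph{Proof.} Translate so that $a=0$, which only changes the constants in (\ref{entire}). Consider the entire function $P(z)=z^{-1}\int_0^zF_1$.

For real $x\ne0$, let $r=\min(|x|,\sqrt\tau)$. We have $1-F_1\ge0$ on $\R$, and $E[1-F_1(rZ)]=1-F(0,1+r^2)\le2$. So
\[
\int_{-|x|}^{|x|}(1-F_1)\le2\sqrt{2\pi}\,r\,e^{x^2/(2r^2)}\le C|x|e^{Cx^2}.
\]
Hence $|P(x)|\le Ce^{Cx^2}$ on $\R$.

Next let $U=1+F$. By (\ref{reflect}), for $x>0$,
\[
U(x,1)=\int_0^\tau b_x(r)U(0,1-r)\,dr+\int_0^\infty\phi^\dagger_{x,\tau}(y)U(y,1-\tau)\,dy .
\]
Both integrands are nonnegative, so each integral is at most $2$. Let $|\arg z|<\pi/4$ and $\xi=(\re z^2)^{1/2}$. The kernel $\phi^\dagger_{z,\tau}(y)$ is a constant multiple of $e^{-(z^2+y^2)/(2\tau)}\sinh(zy/\tau)$. Therefore
\[
|b_z(r)|=\frac{|z|}{\xi}\,b_\xi(r),\qquad|\phi^\dagger_{z,\tau}(y)|\le\sqrt2\,e^{|z|^2/(2\tau)}\phi^\dagger_{\re z,\tau}(y).
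\]
The representation of $U$ thus extends analytically to this sector, and there
\[
|F_1(z)|\le2\{\cos(2\arg z)\}^{-1/2}+Ce^{C|z|^2}.
\]
The singular factor is integrable in the angle. Integrating $F_1$ along $[0,|z|]$ and then along a circular arc gives $|P(z)|\le Ce^{C|z|^2}$ for $|\arg z|\le\pi/4$.

For a large constant $C_2$, the function $P(z)e^{-C_2(1-i)z^2}$ is now bounded by $C$ on the rays $\arg z=\pi/4$ and $\arg z=\pi$. By (\ref{entire}), it is bounded by $Ce^{CL}$ on $|z|=\sqrt L$. The map $\zeta=(e^{-i\pi/4}z/\sqrt L)^{4/3}$ takes the enclosed sector onto the half-disc. So (\ref{twoconst}) gives
\[
|P(z)|\le C\exp(C|z|^2+CL^{1/3}|z|^{4/3})
\]
in that sector. The bound holds in its mirror image by conjugation, and for $|z|\ge\sqrt L$ by (\ref{entire}). It therefore holds everywhere. Finally, $F_1=P+zP'$, and Cauchy's estimate on the circle of radius $|z|$ about $z$ completes the proof. \qed

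We apply this in two settings:
\begin{description}
\item[(i)] $A_0=V$, $A_1=\R_+\times J$, and $\gamma=1/4$.
\item[(ii)] $A_0=A_1=V\cup([a,a']\times J)$ for fixed $0\le a<a'<\infty$, with $\gamma=1/4$ if $a=0$ and $\gamma=1/3$ if $a>0$.
\end{description}
Write $h=L^{-\gamma}$, $p_s=(-sh,1-sh^2)$ and $\phi_*=\phi_{0,4/5}$.

\begin{lemma}\label{lem:dual}
In either setting there is $c_0>0$, and for each $B\ge1$ there is $C_B$, with the following property. If $L\ge1$, $0<s\le\min(B,c_0/h)$ and $\lambda\ge C_Bs$, then some probability measures $H_j$ on $A_j$ satisfy
\[
\int\bigl(\phi_{p_0}+\lambda f_{H_0}-\phi_{p_s}-\lambda f_{H_1}\bigr)^2/\phi_*\le\lambda^2e^{-2L}.
\]
\end{lemma}

\noindent\emph{Proof.} We first show that a solution of size $CL$, with $F\le1$ on $A_0$ and $F\ge-1$ on $A_1$, satisfies
\begin{equation}\label{Bernstein}
|F(p_s)-F(p_0)|\le C_Bs .
\end{equation}
In setting (i), Lemma \ref{lem:growth} gives
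\begin{equation}\label{scaled}
|F_1(hz)|\le C\exp(Ch|z|^2+C|z|^{4/3}).
\end{equation}
By Cauchy's estimates, $|hF_1'(0)|\le C$ and
\[
|F_1(hz)-F_1(0)-hF_1'(0)z|\le C|z|^2\exp(Ch|z|^2+C|z|^{4/3}).
\]
Put $z=-s+i\sqrt sZ$ and take expectations, using (\ref{entire}). The linear term contributes $O(s)$. The remainder contributes at most $C_Bs$, because $sh\le c_0$ is small. This proves (\ref{Bernstein}).

In setting (ii), take a smooth $0\le\zeta\le1$ that equals $1$ for $x\le(a+a')/2$ and $0$ for $x\ge a'$. Let $\tilde F$ be the solution with initial value $\zeta g_0$. By Duhamel's formula, $W=\zeta F-\tilde F$ is given by
\[
W(x,v)=\int_{1-\tau}^v\!\int F(y,r)\bigl[\zeta'(y)\partial_y+\tfrac12\zeta''(y)\bigr]\phi_{x,v-r}(y)\,dy\,dr .
\]
On the support of $\zeta'$ we have $|F|\le1$, and $\|\partial_y\phi_{x,t}\|_1\le t^{-1/2}$. So $|W|\le C$. That support is at a positive distance from $\{x\le0\}$, so $|\nabla W|\le C$ for $x\le0$. Since $F=\tilde F+W$ there, it suffices to prove (\ref{scaled}) for $\tilde F$.

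Now $\tilde F=\zeta F-W$ is bounded by $C$ on $V$ and on all of $[a,\infty)\times J$. So Lemma \ref{lem:growth} applies to $\tilde F/C$. For $a=0$, it gives (\ref{scaled}). For $a>0$, it gives $|\tilde F_1(z)|\le\exp\{CL^{1/3}(1+|z|^2)\}$. We also have $|\tilde F_1|\le C$ on $\R$. Applying (\ref{twoconst}) to both halves of the unit disc improves the bound to
\[
|\tilde F_1(z)|\le C\exp\{CL^{1/3}(|z|+|z|^2)\}.
\]
This implies (\ref{scaled}) with $h=L^{-1/3}$, and (\ref{Bernstein}) follows.

Consider the Hilbert space $L^2(1/\phi_*)$, whose dual is $L^2(\phi_*)$. It contains $\phi_{x,v}$ for $v\in J$, and the norm of $\phi_{x,v}$ is at most $Ce^{x^2}$ for $1-\tau\le v\le1$. For a real unit vector $g\in L^2(\phi_*)$, put
\[
F(p)=\int g\phi_p,\qquad N=\sup_{A_0}F-\inf_{A_1}F+\tfrac12e^{-L}.
\]
Since $p_0\in A_0\cap A_1$, we have $N\ge e^{-L}/2$. If $N<\infty$, then $(F-F(p_0))/N$ is a solution of size $L+C$ to which (\ref{Bernstein}) applies. So in all cases $\int g\,(\phi_{p_s}-\phi_{p_0})\le\lambda N$.

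The functions $\lambda(f_{H_0}-f_{H_1})$, with $H_j$ a finitely supported probability measure on $A_j$, form a convex set. Its support function at $g$ is $\lambda(\sup_{A_0}F-\inf_{A_1}F)$. By the separation theorem, its distance from $\phi_{p_s}-\phi_{p_0}$ is at most $\lambda e^{-L}/2$. \qed

\noindent\emph{The case $\gamma>0$ of Lemma \ref{lem:lower}.} By reflection, assume $I\subset\R_+$. Let $a=\min I$, and choose $a<a'<a''$ with $[a,a'']\subset I$. Apply Lemma \ref{lem:dual} in setting (ii), with $\lambda=\eps/(1-\eps)$ and $s=c\eps$. Put
\[
f_{\theta_0}=(1-\eps)\phi_{p_0}+\eps f_{H_0},\qquad f_{\theta_1}=(1-\eps)\phi_{p_s}+\eps f_{H_1}.
\]
An atom of $H_0$ at $p_0$ only lowers the proportion. For small $c$, standardizing by $p_s$ maps $[a,a']$ into $[a,a'']$. So both parameters lie in $\Lambda(I,\eps)$. Since $f_{\theta_0}\ge c\phi_*$, the required bound follows. For $I=\R_+$, setting (i) gives $\theta_0$ in GEV and $\theta_1$ in GEM.

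\medskip\noindent\emph{The case $\gamma=0$.} We use the observability inequality for the heat equation \cite{LR}, which in one dimension goes back to \cite{FR}. Let $\Omega$ be a bounded interval, let $O\subset\Omega$ be open and nonempty, and let $t>0$. Then every solution $U$ on $\Omega$ with zero boundary values and square integrable initial value satisfies
\[
\|U(\cdot,t)\|_{L^2(\Omega)}\le C(\Omega,O,t)\,\|U\|_{L^2(O\times(0,t))}.
\]

Choose compact intervals $I_\pm$ in the interior of $I$, with centers $x_-<0<x_+$. Put $\Omega=(x_-,x_+)$ and $A=(I_-\cup I_+)\times J$. Let $g$ be bounded and continuous, and suppose that $F(p)=\int g\phi_p$ satisfies $|F|\le1$ on $A$. Let $U$ solve $U_v=\frac12U_{xx}$ on $\Omega\times J$, with zero boundary values and $U=F$ at $v=1-\tau$.

The maximum principle gives $|F-U|\le1$, so $|U|\le2$ on $(I_+\cap\Omega)\times J$. Observability bounds $U(\cdot,1-3\tau/4)$ in $L^2(\Omega)$. Hence $|U|\le C$ and $|F|\le C$ on $\Omega\times[1-\tau/2,1+\tau]$. Put $p_s=(-s,1-s)$. Interior derivative estimates and homogeneity give, for small $s$ and every bounded continuous $g$,
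\[
|F(p_s)-F(p_0)|\le Cs\sup_A|F| .
\]
By the Hahn--Banach and Riesz theorems, $\phi_{p_s}-\phi_{p_0}=f_\mu$ for a signed measure $\mu$ on $A$ with $|\mu|\le Cs$. Thus $\phi_{p_0}+f_{\mu^+}=\phi_{p_s}+f_{\mu^-}$, and integration gives $|\mu^+|=|\mu^-|$. Take $s=c\eps$ and divide by $1+|\mu^+|$. For small $c$, both representations lie in $\Lambda(I,\eps)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the true parameter is compatible with probability at least $1-2e^{-2nd_n^2}=1-\alpha$. On this event $\hat\eps\le\eps$. The true and the selected parameter then lie in $\Lambda(I,\eps+1/n)$, and their distribution functions differ by at most $2d_n$. For large $n$, Lemma \ref{lem:upper} applies with a slightly larger $\eps_0$ and with $L\ge c\ell$. This proves (a).

For (b) and (c), take $L=\ell+C_3$ in Lemma \ref{lem:lower}. If $C_3$ is large, the $\chi^2$ divergence between the two densities is at most $1/(4n)$. The laws of the samples are then within $\frac12(e^{1/4}-1)^{1/2}<\frac13$ in total variation. Under one of them, any estimator errs by at least half the gap with probability at least $1/3$. This gives the lower bounds $c\eps\ell^{-\gamma}$ and $c\eps\ell^{-2\gamma}$. The pure nulls $N(0,1)$ and $N(cn^{-1/2},1-cn^{-1/2})$ give $cn^{-1/2}$ in the same way. Take the larger bound in each case. \qed

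\subsection{Proof of Theorem \ref{thm:prop}}
Consider (a). Work on the event that the true parameter $\theta_0=\theta$ is compatible, so that $\hat\eps\le\eps$. Let $\theta_1$ be the selected parameter, with proportion $\eps_1\le\hat\eps+1/n$. Put $\xi=(\delta\ell^{1/4})^{-1/2}$. We may assume that $\xi$ is small, and hence that $n\eps^2$ is large.

Use the coordinates in the proof of Lemma \ref{lem:upper}, with $T=\ell/4$ and $\rho=\xi\ell^{1/4}$. That lemma gives $D(\rho)\le C\eps\xi$. Also, since $\xi\ge\ell^{-1/8}$,
\[
\rho^4/T=4\xi^4,\qquad\rho\delta=1/\xi,\qquad e^Td_n+1/n\le C\eps(n\eps^2)^{-1/4}\le C\eps\xi .
\]
Let $R(k)=\re G_{\rho,T}(\rho\circ k)$. By (\ref{Gapprox}), (\ref{Taylor}) and Lemma \ref{lem:G},
\[
R(0)=1+O(\xi),\qquad R(k_j)=R(0)+O(\eps\xi),\qquad R\ge-C\xi\ \text{ on }K .
\]
On the support of the true $H$ we have $\|\rho\circ k\|\ge\rho\delta-\|\rho\circ k_0\|\ge1/\xi-C$, so $R\le C\xi$ there.

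The integral of $R$ against the true mixing measure is therefore at most $(1-\eps)R(0)+C\eps\xi$. Against the selected one, it is at least $(1-\eps_1)R(0)-C\eps\xi$. By Lemma \ref{lem:rays}, the two integrals differ by at most $Ce^Td_n$. Hence $\eps-\eps_1\le C\eps\xi$, and (a) follows.

Consider (b). Let $L=\log(e+n\eps_n^2)$, and fix $B\ge1$ with $\delta_n\le\sqrt B\,L^{-1/4}$ for all $n$. For large $n$, apply Lemma \ref{lem:dual} in setting (i), with $s=B$ and $\lambda=C_BB$. Put
\begin{align*}
f_{\theta_0}&=(1-\eps_n)\phi_{p_s}+\frac{\eps_n}{1+\lambda}\,(\phi_{p_0}+\lambda f_{H_0}),\\
f_{\theta_1}&=(1-\eps_n)\phi_{p_s}+\frac{\eps_n}{1+\lambda}\,(\phi_{p_s}+\lambda f_{H_1}).
\end{align*}
Both have null $p_s$, and both are $\delta_n$-separated. The first is in GEV with proportion $\eps_n$. The second is in GEM with proportion $\eps_n\lambda/(1+\lambda)$. Since $p_s\to(0,1)$, we have $f_{\theta_0}\ge c\phi_*$ for large $n$. The $\chi^2$ divergence is thus at most $C\eps_n^2e^{-2L}=o(1/n)$, which proves (b). \qed

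\begin{thebibliography}{99}
\bibitem{CJ} Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} {\bf 38}, 100--145.
\bibitem{Carleman} Carleman, T. (1926). \emph{Les fonctions quasi analytiques}. Gauthier-Villars, Paris.
\bibitem{CDRV} Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} {\bf 49}, 272--294.
\bibitem{CCNT} Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} {\bf 49}, 1347--1377.
\bibitem{DE1} Dard\'e, J. and Ervedoza, S. (2018). On the reachable set for the one-dimensional heat equation. \emph{SIAM J. Control Optim.} {\bf 56}.
\bibitem{DE2} Dard\'e, J. and Ervedoza, S. (2019). Backward uniqueness results for some parabolic equations in an infinite rod. \emph{Math. Control Relat. Fields} {\bf 9}.
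\bibitem{Donoho} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} {\bf 16}, 1390--1420.
\bibitem{Efron} Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.} {\bf 99}, 96--104.
\bibitem{FR} Fattorini, H. O. and Russell, D. L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.} {\bf 43}, 272--292.
\bibitem{JC} Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{J. Amer. Statist. Assoc.} {\bf 102}, 495--506.
\bibitem{JPW} Jin, J., Peng, J. and Wang, P. (2009). A generalized Fourier approach to estimating the null parameters and proportion of nonnull effects in large-scale multiple testing. arXiv:0911.3684.
\bibitem{KG} Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
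\bibitem{LR} Lebeau, G. and Robbiano, L. (1995). Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} {\bf 20}, 335--356.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} {\bf 113}, 221--253.
\bibitem{Massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} {\bf 18}, 1269--1283.
\bibitem{NN} Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.
\bibitem{WCG} Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\end{thebibliography}
\end{document}
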